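# The Price of Not Knowing the Regularization Parameter of a Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rates of Steinwart and Scovel for support vector machines (SVMs) depend on a regularization sequence $\lambda_n=n^{-\alpha}$ whose best choice is unknown. For the hinge-loss SVM without offset, we determine how close a data-driven method can come to the classification rate that the best sequence actually achieves. Suppose that the Tsybakov noise exponent is $q$ and that some sequence learns with rate $n^{-r}$. Then, for every kernel, a validation method learns with rate $n^{-r^*}$, where $1/r^*=1/r+(q+2)/(q+1)$. For all $q$ and $r$, and every complexity exponent below 2, we construct a kernel for which no classifier improves on this in the worst case by more than a factor of order $\log^2 n$. This holds under a uniform positive approximation exponent, even if the good sequence is deterministic and known up to a factor of 2. We also give a finite-sample example for the Sobolev space of order 2 on an interval.

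## 1 Introduction

Let $X$ be a compact metric space, let $Y:=\{-1,1\}$, and let $P$ be a distribution on $X\times Y$ with $\eta(x):=P(y=1|x)$. A *classifier* turns a sample $T=((x_1,y_1),\dots,(x_n,y_n))\sim P^n$ into a function $f_T:X\to\mathbb R$ and predicts labels by its sign, where $\operatorname{sign}0\in Y$ is fixed. We measure its quality by the *excess risk*

$$\mathcal E_P(f):=P(\operatorname{sign}f(x)\ne y)-\mathcal R_P ,$$

where $\mathcal R_P$ is the Bayes risk. Fast rates for this quantity are usually derived from the following condition [2, 3].

**Definition 1.** *We say that $P$ has* noise exponent $q\in[0,\infty]$ with constant $c_0$ *if $P_X(|2\eta-1|<t)\le(c_0t)^q$ for all $t>0$. For $q=\infty$ this means $|2\eta-1|\ge1/c_0$ almost surely.*

Let $H$ be the reproducing kernel Hilbert space (RKHS) of a continuous kernel $k$ on $X$, and let $\ell(y,t):=(1-yt)_+$ be the hinge loss. Throughout, the SVM is the one without offset:

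$$f_{T,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).\tag{1}$$

Steinwart and Scovel [1] proved a learning rate for each sequence $\lambda_n=n^{-\alpha}$ with $0<\alpha<1$. The best $\alpha$ depends on $P$, and in their Remark 1 they left open how to find it. It was then shown that validation over a finite grid attains the best rate that bounds of this type *guarantee* [4, 5]. For a given $P$, however, a well-chosen sequence may learn much faster than guaranteed. The strongest adaptive form of the theorem in [1] would match the rate that the best sequence *achieves*. We show that this is impossible, and we determine the exact loss in the exponent.

Oracle inequalities for a continuum of parameters are known under entropy or Lipschitz assumptions [6, 7]. For the SVM, the path $\lambda\mapsto f_{T,\lambda}$ is piecewise affine in $1/\lambda$ [8]. The earlier work closest to our construction is that of Gärtner, Jaggi and Maria [9], who found training sets for which the path has exponentially many pieces. Mairal and Yu [10] did the same for the lasso, where counting pieces also gives upper bounds for tuning [11] and a validation problem is NP-complete [12]. These lower bounds concern computation on a designed training set. Ours is statistical: the sample is random, the good parameter is fixed before the sample is drawn, and the bound applies to all classifiers.

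Section 2 states and discusses the results. Section 3 collects some tools, and Sections 4 and 5 prove the lower and the upper bound. The appendix treats the Sobolev example.

## 2 Definitions and Results

We use the two measures of richness from [1]. Let $B_H$ be the unit ball of $H$, let $\mathcal R_{\ell,P}(f):=\mathbb E\,\ell(y,f(x))$, and let $\mathcal R_{\ell,P}$ be the infimum of this risk over all measurable $f$.

**Definition 2.** *The space $H$ has* complexity exponent $p$ *if, for some $c$, its covering numbers satisfy $\log\mathcal N(B_H,t,L_2(Q))\le ct^{-p}$ for all $t>0$ and all empirical measures $Q$ on $X$. It* approximates $P$ with exponent $\beta$ *if, for some $c$ and all $\lambda>0$,*

$$a(\lambda):=\inf_{f\in H}\big(\lambda\|f\|_H^2+\mathcal R_{\ell,P}(f)\big)-\mathcal R_{\ell,P}\le c\lambda^\beta .$$

The next notion describes what a perfectly tuned SVM achieves.

**Definition 3.** *We say that $P$ has* oracle exponent $r>0$ with constant $c_1$ *if $\mathbb E_{T\sim P^n}\inf_{\lambda>0}\mathcal E_P(f_{T,\lambda})\le c_1n^{-r}$ for all $n\ge1$.*

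This holds in particular if some deterministic sequence $(\lambda_n)$ learns with rate $n^{-r}$. We put $\kappa:=\frac{q+1}{q+2}$, with $\kappa:=1$ for $q=\infty$, and define $r^*$ by

$$\frac1{r^*}=\frac1r+\frac1\kappa .$$

Our main result is the following lower bound.

**Theorem 1.** *Let $0<p<2$, $0\le q\le\infty$, $r>0$ and $0<\alpha\le1$. Put $s:=0$ if $q=\infty$ and $s:=3+2r/\kappa$ otherwise, and let $\beta:=r/(r+2s+2/p)$. There exist a compact metric space $X$, an RKHS $H$ of a continuous kernel on $X$ with complexity exponent $p$, a set $\mathcal P$ of distributions, and constants $c_1,c_2>0$ with the following properties.*

*(i) Every $P\in\mathcal P$ has noise exponent $q$ with constant 2 and satisfies $a(\lambda)\le c_1\lambda^\beta$ for all $\lambda>0$.*

*(ii) For every $P\in\mathcal P$ there are numbers $\lambda_n\in[n^{-\alpha},2n^{-\alpha}]$, independent of the sample, with*

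$$\mathbb E_{T\sim P^n}\,\mathcal E_P(f_{T,\lambda_n})\le c_1n^{-r}\qquad\text{for all }n\ge1 .$$

*(iii) For every classifier and every $n\ge2$ there is a $P\in\mathcal P$ with*

$$\mathbb E_{T\sim P^n}\,\mathcal E_P(f_T)\ge c_2\,n^{-r^*}(\log n)^{-2}.$$

*Moreover, for every classifier there is a single $P\in\mathcal P$ for which this inequality holds for infinitely many $n$.*

The exponent $r^*$ can be attained for every kernel, without knowledge of $q$ or $r$.

**Theorem 2.** *For every RKHS $H$ of a continuous kernel on $X$ there is a classifier, whose output is an SVM solution for a subsample, with the following property. If $P$ has noise exponent $q$ with constant $c_0$, then for all $n\ge3$*

$$\mathbb E\,\mathcal E_P(f_T)\le\min_{1\le m\le n/3}\Big\{4\,\mathbb E_{T'\sim P^m}\inf_{\lambda>0}\mathcal E_P(f_{T',\lambda})+c\Big(\frac{m+\log n}{n}\Big)^{\kappa}\Big\},$$

*where $c$ depends only on $q$ and $c_0$. If $P$ also has oracle exponent $r$ with constant $c_1$, then $\mathbb E\,\mathcal E_P(f_T)\le c'n^{-r^*}$, where $c'$ depends only on $q,r,c_0,c_1$.*

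*Remark 1.* In Theorem 1 the good parameter is deterministic and known up to a factor of 2. In Theorem 2 it is unrestricted and may depend on the sample. Hence $r^*$ is the exact worst-case exponent for both kinds of oracle. A gap of order $\log^2n$ remains, and we make no claim about an oracle confined to the exact powers $n^{-\alpha}$.

*Remark 2.* For $q=\infty$ every pair $(p,\beta)\in(0,2)\times(0,1)$ occurs in Theorem 1, with

$$r=\frac{2\beta}{p(1-\beta)},\qquad r^*=\frac{2\beta}{2\beta+p(1-\beta)} .$$

Take $p=1$ and $\beta=1/2$. The exponent guaranteed in [1] is essentially $4/9$, and the one in [5, Sect. 7.4] is $1/2$. On $\mathcal P$, multiplying $n^{-\alpha}$ by suitable factors between 1 and 2 yields the exponent 2, while no classifier exceeds $2/3$. In particular, minimax lower bounds do not limit the rates of SVMs whose regularization sequence may depend freely on $P$.

*Remark 3.* The least squares loss behaves differently. For a training set of size $m$, its solution at a point is a polynomial in $\lambda$ of degree less than $m$, divided by a positive polynomial. The path therefore produces at most $2mn+1$ sign patterns on $n$ points, and its VC dimension is $O(\log m)$. By the bounds in [13], validation on half of the sample attains the exponent $\min\{r,\kappa\}>r^*$, up to logarithms.

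The kernel of Theorem 1 is built for the purpose: it lets the SVM read a Bayes classifier off the binary digits of $1/(2n\lambda)$. A related effect occurs for a standard kernel.

*Example 1 (A Sobolev space).* Let $H_2$ be the restriction of $W^2((-3,3))$ to $X=[-1,1]$. This is the case $d=1$, $m=2$ of [1, Example 1]. For each large $n$, Theorem 3 in the appendix gives a finite set of distributions with $|2\eta-1|\ge1/2$ for which, with high probability, some $f_{T,\lambda}$ is a Bayes classifier. Nevertheless, every classifier has worst-case expected excess risk at least $c/\log n$ on this set. Here the good $\lambda$ depends on the sample and is extremely small.

## 3 Prerequisites

With $C:=1/(2n\lambda)$, problem (1) is the minimization of $\frac12\|f\|_H^2+C\sum_i\ell(y_i,f(x_i))$. By the usual optimality conditions, $f$ is its solution if and only if

$$f=\sum_xA(x)k(x,\cdot),\qquad A(x)=C\sum_{i:\,x_i=x}y_i\vartheta_i,\tag{2}$$

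for some $\vartheta_i\in[0,1]$ with $\vartheta_i=1$ if $y_if(x_i)<1$ and $\vartheta_i=0$ if $y_if(x_i)>1$. We call $A(x)$ the *force* at $x$. Note that $\sum_x|A(x)|\le Cn$. If $x$ occurs $n(x)$ times in $T$, always with label 1, then

$$0\le A(x)\le Cn(x),\qquad f(x)<1\Rightarrow A(x)=Cn(x),\qquad f(x)>1\Rightarrow A(x)=0.\tag{3}$$

The following consequence of (2) is well known (cf. [8, 9]).

**Lemma 1.** *For a sample of size $m$, the half-line $C>0$ is covered by at most $3^m$ intervals on each of which the SVM solution is an affine function of $C$.*

*Proof.* Write $f=\sum_iA_iy_ik(x_i,\cdot)$ with $0\le A_i\le C$. For each $i$ impose one of three conditions: $y_if(x_i)\le1$ and $A_i=C$; or $y_if(x_i)=1$; or $y_if(x_i)\ge1$ and $A_i=0$. Each of the $3^m$ choices defines a convex set of vectors $(C,A_1,\dots,A_m)$, and hence a convex set of pairs $(C,f)$. By (2), the union of these sets is the graph of the solution map. A function with a convex graph is affine. □

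Our construction combines two known devices. One is the extraction of binary digits by repeated folding, which is familiar from neural networks [14, 15]. The other is the triangular system with entries 1 and 2 from Murty's example for linear complementarity problems [16]. The folds are the 1-Lipschitz maps

$$F_j(t):=t-2(t-2^{-j})_+=2^{-j}-|t-2^{-j}| .$$

For $t\in[0,1]$ put $\bar t_1(t):=t$ and $\bar t_{j+1}(t):=F_j(\bar t_j(t))$. Then $\bar t_j(t)\in[0,2^{1-j}]$.

**Lemma 2.** *Let $\sigma\in\{-1,1\}^N$. Every closed interval in $[0,1]$ of length at least $2^{1-N}$ contains a number $t$ with*

$$\sigma_i\big(2^{-N-i}-\bar t_{N+i}(t)\big)\ge2^{-2N-1},\qquad i=1,\dots,N .$$

We say that such a $t$ *encodes* $\sigma$.

*Proof.* Let $u_{2N+1}:=u:=2^{-2N-1}$. For $j=2N,\dots,N+1$ put $u_j:=u_{j+1}$ if $\sigma_{j-N}=1$, and $u_j:=2^{1-j}-u_{j+1}$ otherwise. By induction $u_j\in[u,2^{1-j}-u]$. Hence $F_j(u_j)=u_{j+1}$ and $\sigma_{j-N}(2^{-j}-u_j)=2^{-j}-u_{j+1}\ge u$.

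The given interval contains a dyadic interval of length $2^{-N}$, which $F_N\circ\dots\circ F_1$ maps onto $[0,2^{-N}]$. Take for $t$ a preimage of $u_{N+1}$ in it. □

## 4 Proof of Theorem 1

In this section $c$ and the constants hidden in $\preceq$, $\succeq$ and $\sim$ depend only on $p,q,r,\alpha$. The space consists of one *block* for each power of two $N\ge N_0$. We take $N_0$ so large that all inequalities below between quantities of different growth order in $N$ hold.

The parameters of block $N$ come in two groups, and we add the index $N$ only where needed. Those in the first group lie between two fixed powers of $N$:

$$\nu:=\frac1{\log N},\quad\delta:=(N\log^2N)^{-r},\quad h:=\delta^{\frac1{q+1}},\quad\mu:=\frac{\nu\delta}{200hN},\quad\tau:=N^{1-2/p},\quad K:=N^s .$$

For $q=\infty$ we have $h=K=1$. With $J:=2N$, those in the second group are at least exponentially large or small:

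$$M:=2^{N-3},\quad\Lambda:=2^{N+1},\quad L:=\lceil M^{r+2}\rceil,\quad\varepsilon:=8^{-J},\quad\rho:=\tau\Big(\frac{\varepsilon^J}{100JM\Lambda^L}\Big)^2,\quad\gamma:=\frac{\rho\,\varepsilon^{J+1}}{2M}.$$

Let $\mathcal U$ be the Hilbert space with one global coordinate $b$, with coordinates $\xi,z_0,\dots,z_J,v,w_1,\dots,w_N$ for each block, and with squared norm

$$\frac{b^2}{100}+\sum_N\Big[\rho\Big(\xi^2+\sum_{j=0}^J\varepsilon^jz_j^2\Big)+\tau\Big(v^2+\sum_{i=1}^Nw_i^2\Big)\Big].$$

Put $t_j:=z_0-2\sum_{1\le i<j}z_i$ for $1\le j\le J$. Our input points are linear forms on $\mathcal U$, and an element of $\mathcal U$ defines a function $f$ on them by evaluation. There is one *anchor* $\mathsf o$, with $f(\mathsf o)=b$. Block $N$ has the following points.

| Points | Value of $f$ | Mass of each point |
|---|---|---|
| stop $\mathsf c_0$ | $b+\rho z_0$ | $\nu/100$ |
| stop $\mathsf c_1$ | $b+\rho(b-z_0)$ | $\nu/100$ |
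| sources $\mathsf s_l$, $1\le l\le L$ | $b+\rho(z_0+\Lambda^l\xi-3\Lambda^{2l}b)$ | $\nu/(200L)$ |
| gates $\mathsf g_j$, $1\le j\le J$ | $b+\rho(z_j-t_j+2^{-j}b)$ | $\nu/(200N)$ |
| dampers $\mathsf d_i^\pm$, $1\le i\le N$ | $b+\tau(v-b\pm w_i)$ | $\nu/(200N)$, or $0$ if $q=\infty$ |
| targets $\mathsf a_i$, $1\le i\le N$ | $\tau w_i/K+\gamma(2^{-N-i}b-t_{N+i})$ | $\mu$ |

Identify these forms with vectors in $\mathcal U$. Let $X$ be the closure of the set of all of them, and let $k$ be the inner product of $\mathcal U$.

A distribution $P\in\mathcal P$ is specified by a finite or infinite set $I$ of blocks such that $N'\ge2^N$ whenever $N<N'$ belong to $I$, and by a vector $\sigma=\sigma^N\in\{-1,1\}^N$ for each $N\in I$. The points of the blocks in $I$ receive the masses in the table. Since $\sum_{N\in I}\nu_N\le1$, these add up to at most $0.05$. The anchor receives the rest. We set $\eta(\mathsf o):=3/4$ and $\eta(\mathsf a_i):=(1+\sigma_ih)/2$. All remaining points are called *auxiliary* and have $\eta:=1$.

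The points have the following roles. The anchor fixes $b=1$, and the stops keep $z_0$ in $[0,1]$. The sources make $z_0$ almost equal to $C$, regardless of which of them are drawn. The gates fold this number and pass its digits to the targets. The dampers suppress the label noise at the targets until the sample is large enough for these labels to be reliable.

**Lemma 3.** *The space $X$ is compact, $H$ has complexity exponent $p$, and assertion (i) holds.*

*Proof.* The coefficient of $b$ in every form lies in $[0,2]$. Write the remaining part of a form of block $N$ in orthonormal coordinates $u\in\mathbb R^{3N+3}$. By the choice of $\rho$, its absolute value is at most $3\sqrt\tau\|u\|_\infty$. Since the blocks are finite and $\tau_N\to0$, the space $X$ is compact.

To cover the contribution of block $N$ to $B_H$ with uniform error $t$, round $u$ towards zero to multiples of $t/(3\sqrt\tau)$. The resulting integer vector has squared $\ell_2$-norm, and hence $\ell_1$-norm, at most $B:=\lfloor9\tau/t^2\rfloor$. There are at most $\binom{8N+B}{B}$ such vectors. For $B\ge1$ and every $\theta\in(0,1)$,

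$$\log\binom{8N+B}{B}\le8N\log\Big(1+\frac B{8N}\Big)+B\log\Big(1+\frac{8N}B\Big)\le c_\theta N^{1-\theta}B^\theta\le9c_\theta N(Nt^p)^{-2\theta/p}.$$

Use $\theta=p/4$ for $N\le t^{-p}$ and a fixed $\theta\in(p/2,1)$ for $N>t^{-p}$. The sum over all powers of two is then $\preceq t^{-p}$. The contributions of different blocks have disjoint supports, and $b$ adds only one dimension. Thus $H$ has complexity exponent $p$, even for the supremum norm.

Off the targets we have $|2\eta-1|\ge1/2$, which settles the noise condition for $q=\infty$. For $q<\infty$ the targets of block $N$ have $|2\eta-1|=h$ and total mass $\nu h^q/200$. So $P_X(|2\eta-1|<t)\le t^q$ for $t\le1/2$, and the noise condition holds with constant 2.

To bound $a(\lambda)$, take $b=1$, and take $z=0$ and $\xi=3\Lambda^L$ in each block of $I$. Then $\rho\xi^2\le\tau$. For $(v,w)$ there are two options in each block, and both give $f\ge1$ at all auxiliary points.

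- With $v=1$ and $w=0$, the block adds at most $2\tau$ to the squared norm and at most $2N\mu h\le N^{-r}$ to the excess hinge risk.
- With $v=1+2K/\tau$ and $w_i=K(\sigma_i-\gamma2^{-N-i})/\tau$, we have $f(\mathsf a_i)=\sigma_i$. The block adds $\preceq N^{2s+2/p}$ to the squared norm and nothing to the excess hinge risk.

Since $\sum_N\tau_N<\infty$, we obtain for $\lambda\le1$

$$a(\lambda)\preceq\lambda+\sum_N\min\{\lambda N^{2s+2/p},N^{-r}\}\preceq\lambda^\beta .$$

For $\lambda>1$ use $a(\lambda)\le1$. □

We now fix $P\in\mathcal P$, $n\ge1$ and $\lambda\in[n^{-\alpha},2n^{-\alpha}]$, and study $f=f_{T,\lambda}$. The range of $C$ is

$$n^{\alpha-1}/4\le C\le n^{\alpha-1}/2,\qquad\text{so that}\quad C\le1/2\quad\text{and}\quad Cn\ge n^\alpha/4 .\tag{4}$$

For a block $N\in I$ put $B_j:=\sum_{i\ge j}A(\mathsf g_i)$, with $B_{J+1}:=0$, and $D:=\max\{1,Cn/M\}$. Then $D\le4Cn$, and $D=1$ if $n\le M$. In coordinates, (2) reads

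$$\xi=\sum_l\Lambda^lA(\mathsf s_l),\qquad z_0=\sum_lA(\mathsf s_l)+A(\mathsf c_0)-A(\mathsf c_1)-B_1+e_0,\tag{5}$$

$$\varepsilon^jz_j=A(\mathsf g_j)+2B_{j+1}+e_j,\qquad 1\le j\le J,\tag{6}$$

$$v=\sum_i\big(A(\mathsf d_i^+)+A(\mathsf d_i^-)\big),\qquad w_i=A(\mathsf d_i^+)-A(\mathsf d_i^-)+A(\mathsf a_i)/K.\tag{7}$$

The terms $e_j$ come from the targets and satisfy $|e_j|\le2\gamma Cn/\rho\le\varepsilon^{J+1}D$.

Let $n^\pm$ be the number of occurrences of $(\mathsf o,\pm1)$ in $T$. Let $\Omega_0$ be the event that

$$n^++n^-\ge0.94n,\qquad n^-\ge0.2n,\qquad n^+-n^-\ge0.4n .$$

Let $\Omega_N$ be the event that $\Omega_0$ holds and that in block $N$:

- each gate and, if $q<\infty$, each damper occurs at least $\nu n/(400N)$ times;
- each stop occurs at least $0.009\,\nu n$ times;
- the sources together occur at least once and at most $0.006\,\nu n$ times.

Note that $\Omega_N$ implies $n\ge N$. Chernoff's bounds give

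$$\Pr(\Omega_0^c)\le ce^{-n/c},\qquad\Pr(\Omega_N^c)\le cNe^{-\nu n/(cN)}.\tag{8}$$

**Lemma 4.** *On $\Omega_0$ we have $b=1$. If in addition $n\le N^2$, then $f>0$ at all auxiliary points of block $N$ that have positive mass.*

*Proof.* By (2), $|b/100-A(\mathsf o)|\le0.12\,Cn$. If $b>1$, then $A(\mathsf o)=-Cn^-\le-0.2\,Cn$, which gives $b<0$. If $b<1$, then $A(\mathsf o)\ge C(n^+-n^-)\ge0.4\,Cn$, which gives $b\ge28\,Cn\ge7$. Hence $b=1$.

Let $n\le N^2$. Then (5) and (6) give $\xi\ge0$ and $|z_j|\le2M\varepsilon^{-J}$ for all $j$. At stops, sources and gates we therefore have $f\ge1-4\rho JM\varepsilon^{-J}-3\rho\Lambda^{2L}>0$. If $q<\infty$, then $n\le K$, so (7) gives $|w_i|\le v+1/2$ and $f(\mathsf d_i^\pm)\ge1-3\tau/2>0$. □

The next lemma shows that the SVM computes the digits of $C$.

**Lemma 5.** *On $\Omega_N$ we have $f>0$ at all stops, sources and gates of block $N$, and $|2^{-j}-t_j|\le2D$ for all $j$. If in addition $n\le M$, no source of the block occurs twice, and $C$ encodes $\sigma$, then*

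$$\sigma_i(2^{-N-i}-t_{N+i})>0,\qquad i=1,\dots,N.\tag{9}$$

*Proof.* If $z_0>1$, then (3) gives $A(\mathsf c_0)=0$ and $A(\mathsf c_1)\ge0.009\,\nu Cn$. By (5) this implies $z_0\le-0.003\,\nu Cn+\varepsilon D<0$. Hence $z_0\le1$.

By (6), $z_j\ge-\varepsilon D$ for $j\ge1$, and thus $t_j\le1+2J\varepsilon D$. If $A(\mathsf g_j)>0$, then $f(\mathsf g_j)\le1$, so $z_j\le t_j$, and (6) gives $B_j\le\varepsilon^jz_j+|e_j|\le2\varepsilon^jD$. If $A(\mathsf g_j)=0$, then $B_j=B_{j+1}$. Backward induction yields

$$B_j\le2\varepsilon^jD\qquad\text{for all }j.\tag{10}$$

If $z_0<0$, then (3), (5) and (10) give $z_0\ge0.009\,\nu Cn-3\varepsilon D>0$. Hence $z_0\in[0,1]$. Since also $\xi\ge0$, the function $f$ is positive at the stops and sources.

By (10), $A(\mathsf g_j)\le8\varepsilon Cn<Cn(\mathsf g_j)$. So $f(\mathsf g_j)\ge1$ by (3), that is, $z_j\ge t_j-2^{-j}$, with equality if $A(\mathsf g_j)>0$. By (6) we also have $z_j\ge\varepsilon^{-j}(2B_{j+1}+e_j)$, with equality if $A(\mathsf g_j)=0$. Thus $z_j$ is the larger of these two lower bounds. The second has absolute value at most $5\varepsilon D$, so

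$$|z_j-(t_j-2^{-j})_+|\le5\varepsilon D .$$

Since $t_{j+1}=t_j-2z_j$, we get $|t_{j+1}-F_j(t_j)|\le10\varepsilon D$. As $t_1=z_0$ and the $F_j$ are 1-Lipschitz,

$$|t_j-\bar t_j(z_0)|\le10(j-1)\varepsilon D.\tag{11}$$

This proves the first assertion.

Now make the additional assumptions. Then $D=1$, and $C\ge2^{1-N}$ by (4), so $C\Lambda\ge4$. Let $l$ be the largest index of a source that occurs in $T$. Then $\xi\le C\sum_{i\le l}\Lambda^i\le\Lambda^l$, so $z_0+\Lambda^l\xi<3\Lambda^{2l}$. Hence $f(\mathsf s_l)<1$, which gives $A(\mathsf s_l)=C$ and $\xi\ge C\Lambda^l$. For $i<l$ it follows that $z_0+\Lambda^i\xi\ge4\Lambda^{2i}$, so $f(\mathsf s_i)>1$ and $A(\mathsf s_i)=0$. The total force of the sources is therefore exactly $C$, and (5) and (10) give

$$|z_0-C-A(\mathsf c_0)+A(\mathsf c_1)|\le3\varepsilon .$$

If $A(\mathsf c_0)>0$, then $z_0=0$ and $A(\mathsf c_1)=0$, contradicting $C>3\varepsilon$. If $A(\mathsf c_1)>0$, then $z_0=1$ and $A(\mathsf c_0)=0$, contradicting $C\le1/2$. So $|z_0-C|\le3\varepsilon$. By (11), $|t_j-\bar t_j(C)|\le10J\varepsilon<2^{-J-1}$, and (9) follows because $C$ encodes $\sigma$. □

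We turn to the dampers. Put $n_0:=K$ if $q<\infty$ and $n_0:=M$ if $q=\infty$. Since $\mu h^2=\nu\delta^{1/\kappa}/(200N)$, we have

$$\max\{N^2,(\mu h^2)^{-2}\}\le n_0\le M.\tag{12}$$

**Lemma 6.** *On $\Omega_N$ we have $f\ge1$ at all dampers of block $N$ that have positive mass. If $n\le n_0$, then $\sigma_iw_i\ge0$ for all $i$. For arbitrary $n$,*

$$\sigma_iA(\mathsf a_i)\ge0\quad\Longrightarrow\quad\sigma_iw_i\ge\tfrac12\big(\sigma_iA(\mathsf a_i)/K-1\big)_+ .\tag{13}$$

*Proof.* For $q=\infty$ we have $w_i=A(\mathsf a_i)$, and all labels at $\mathsf a_i$ equal $\sigma_i$. The assertions follow. So let $q<\infty$.

If $v<1$, then for each $i$ one of the values $f(\mathsf d_i^\pm)$ is less than 1. By (3), (4) and (7) this gives $v\ge\nu Cn/400\ge\nu N^\alpha/1600>1$. Hence $v\ge1$.

Suppose that $v-w_i<1$. Then $w_i>0$, so $A(\mathsf d_i^+)=0$, while $A(\mathsf d_i^-)\ge\nu Cn/(400N)>Cn/K$. Now (7) gives $w_i<0$, a contradiction. By symmetry we conclude that $v\ge1+|w_i|$, which is the first assertion. Moreover, $A(\mathsf d_i^\mp)>0$ implies $\pm w_i=v-1$.

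Let $n\le K$ and suppose that $v>1$. Then for each $i$ at most one of the two dampers has positive force. By (7) and the sign of $w_i$, this force is at most $|A(\mathsf a_i)|/K$. Summing gives $v\le Cn/K\le1/2$, a contradiction. So $v=1$ and $w=0$.

For (13) assume by symmetry that $\sigma_i=1$. If $A(\mathsf d_i^-)=0$, then $w_i\ge A(\mathsf a_i)/K$. Otherwise $w_i=v-1\ge0$ and $A(\mathsf d_i^-)\le v=1+w_i$, so (7) gives $2w_i\ge A(\mathsf a_i)/K-1$. □

Let $S_i$ be the sum of the labels observed at $\mathsf a_i$.

**Lemma 7.** *Assume $\Omega_N$. If $n\le M$, assume also that no source of block $N$ occurs twice and that $C$ encodes $\sigma$. Then $\sigma_if(\mathsf a_i)>0$, provided that $n\le n_0$ or $\sigma_iS_i\ge n\mu h/4$.*

*Proof.* For $n\le n_0$ combine (9) with Lemma 6. Now let $\sigma_iS_i\ge n\mu h/4$, and suppose that $\sigma_if(\mathsf a_i)\le0$. Then all observations $(\mathsf a_i,\sigma_i)$ have weight $\vartheta=1$ in (2), so

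$$\sigma_iA(\mathsf a_i)\ge C\sigma_iS_i\ge Cn\mu h/4 .$$

If $n\le M$, then (9) and (13) give $\sigma_if(\mathsf a_i)>0$, a contradiction. If $n>M$, then $Cn\ge M^\alpha/4\ge8K/(\mu h)$, and (13) gives $\sigma_iw_i\ge Cn\mu h/(16K)$. With Lemma 5 we get

$$\sigma_if(\mathsf a_i)\ge Cn\Big(\frac{\tau\mu h}{16K^2}-8\gamma\Big)>0,$$

again a contradiction. □

*Proof (of Theorem 1 (ii)).* Given $n$, let $N^*$ be the smallest $N\in I$ with $n\le M_N$. The range of $C$ in (4) has length at least $1/(4n)\ge2^{1-N^*}$. By Lemma 2 it contains a $C$ that encodes $\sigma^{N^*}$, and we put $\lambda_n:=1/(2nC)$. If no such block exists, put $N^*:=\infty$ and $\lambda_n:=n^{-\alpha}$.

Besides (8) we need two probability bounds. First, if $n\le M$, then some source of block $N$ occurs twice with probability at most $n^2/L\le n^{-r}$. Second, $\cosh h-h\sinh h\le1-h^2/2$ gives $\mathbb Ee^{-h\sigma_iS_i}\le e^{-n\mu h^2/2}$. By Markov's inequality and (12), for $n>n_0$,

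$$\Pr(\sigma_iS_i<n\mu h/4)\le e^{-n\mu h^2/4}\le e^{-\sqrt n/4}.\tag{14}$$

The event $\Omega_0^c$ contributes $\preceq n^{-r}$ to the expected excess risk, and on $\Omega_0$ the anchor is classified correctly. Let $E_N$ be the expected contribution of block $N$ on $\Omega_0$. Its targets contribute at most $N\mu h\le\delta$. We distinguish three cases.

*Blocks $N>N^*$.* Here $N\ge2^{N^*}>n$, so $E_N\le\delta\le N^{-r}$ by Lemma 4. The sum over these blocks is $\preceq n^{-r}$.

*The block $N=N^*$, if $n\le N^2$.* Lemmas 4 and 7 and (8) give

$$E_N\le\delta\min\{1,cNe^{-\nu n/(cN)}\}+n^{-r}.$$

If $n\le2cN\log^2N$, then $\delta\preceq n^{-r}$. Otherwise $Ne^{-\nu n/(cN)}\le e^{-\nu n/(2cN)}\preceq(N\log N/n)^r$. In both cases $E_N\preceq n^{-r}$.

*Blocks $N\le N^*$ with $n>N^2$.* These include all $N<N^*$, and there are at most $\log_2n$ of them. Lemmas 5–7, together with (8) and (14), give

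$$E_N\le c\sqrt n\,e^{-\sqrt n/(c\log n)}+e^{-\sqrt n/4}+\mathbf 1_{N=N^*}\,n^{-r}.$$

The sum is again $\preceq n^{-r}$. □

*Proof (of Theorem 1 (iii)).* We use Assouad's method (see [17, Ch. 2]). Fix $I$ and $N\in I$, put $n_N:=\lfloor1/(4\mu h^2)\rfloor$, and let $n\le n_N$. If $P$ and $P'$ differ only in the sign $\sigma_i^N$, their Hellinger affinity is $1-\mu+\mu\sqrt{1-h^2}\ge1-\mu h^2$. By Le Cam's inequality, the two error probabilities of any test between $P^n$ and $P'^n$ add up to at least $\frac12(1-\mu h^2)^{2n}\ge\frac14$.

Draw all signs independently and uniformly. Then any classifier mislabels $\mathsf a_i$ with probability at least $1/8$, and each such mistake costs $\mu h$. Let $Z_N\in[0,1]$ be the expected fraction of mislabeled targets in block $N$, given the signs. We have shown that

$$\mathbb E_T\,\mathcal E_P(f_T)\ge\frac{\nu\delta}{200}Z_N,\qquad\mathbb E_\sigma Z_N\ge\frac18.\tag{15}$$

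Furthermore, $\log n_N\sim\log N$ and $n_N\log n_N\sim(N\log^2N)^{1+r/\kappa}$. Since $r^*<1$,

$$\nu\delta\sim n_N^{-r^*}(\log n_N)^{-1-r^*}\succeq n_N^{-r^*}(\log n_N)^{-2}.\tag{16}$$

For a given $n\ge2$ take $I=\{N\}$, where $N$ is the smallest block with $n\le n_N$. The ratios $n_{2N}/n_N$ are bounded, so $n\sim n_N$. The first claim now follows from (15) and (16).

For the second claim we argue in the manner of Antos and Lugosi [18]. Take an infinite $I$, and define each $Z_N$ at the sample size $n_N$. Fatou's lemma, applied to $1-Z_N$, gives $\mathbb E_\sigma\limsup_NZ_N\ge1/8$. Hence for some choice of the signs $Z_N\ge1/9$ for infinitely many $N$. Apply (15) and (16) to these blocks. □

## 5 Proof of Theorem 2

A *segment* is a set $\{f+Cg:C\in U\}$, where $f,g:X\to\mathbb R$ are measurable and $U$ is an interval. The next lemma applies the standard analysis of empirical risk minimization under a noise condition [3, 13] to unions of segments. Constants depend only on $q$ and $c_0$, and ties are broken measurably.

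**Lemma 8.** *Let $P$ have noise exponent $q$ with constant $c_0$, and let $\mathcal F$ be a union of $Q$ segments. If $\hat f\in\mathcal F$ minimizes the number of errors on a sample of size $n$, then*

$$\mathbb E\,\mathcal E_P(\hat f)\le2\inf_{f\in\mathcal F}\mathcal E_P(f)+c\Big(\frac{\log(2Qn)}n\Big)^\kappa .$$

*Proof.* Let $\operatorname{Err}(f):=\{(x,y):\operatorname{sign}f(x)\ne y\}$, and let $\operatorname{Err}^*$ be this set for a Bayes classifier. On a segment, split $\operatorname{Err}(f+Cg)$ into its part $V_C$ where $yg(x)\le0$ and its part $W_C$ where $yg(x)>0$. Then $V_C$ increases and $W_C$ decreases with $C$.

Group the parameters $C$ by the pair $(\lfloor nP(V_C)\rfloor,\lfloor nP(W_C)\rfloor)$, and for each group form the set $G:=\bigcap V_C\cup\bigcap W_C$. By monotonicity these intersections can be taken along sequences. We obtain at most $Q(n+1)^2$ sets, and for every $f\in\mathcal F$ one of them satisfies $G\subset\operatorname{Err}(f)$ and $P(\operatorname{Err}(f)\setminus G)\le2/n$.

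Put $\theta:=q/(q+1)$, with $\theta:=1$ for $q=\infty$. The noise condition implies $P(\operatorname{Err}(f)\triangle\operatorname{Err}^*)\le c\,\mathcal E_P(f)^\theta$, see [3]. Hence $\psi_G:=\mathbf 1_G-\mathbf 1_{\operatorname{Err}^*}$ satisfies

$$P\psi_G\ge\mathcal E_P(f)-2/n,\qquad P\psi_G^2\le c\,\mathcal E_P(f)^\theta+2/n .$$

Fix $f_0\in\mathcal F$, and add $G_0:=\operatorname{Err}(f_0)$ to the list of sets. For $x\ge0$ put $u:=(x+\log(4Q(n+1)^2))/n$, and let $P_n$ be the empirical measure. By Bernstein's inequality, with probability at least $1-e^{-x}$ all listed sets satisfy

$$|P\psi_G-P_n\psi_G|\le(2uP\psi_G^2)^{1/2}+2u .$$

The set $G$ belonging to $\hat f$ has $P_n\psi_G\le P_n\psi_{G_0}$. Since $1/n\le u$, on this event

$$\mathcal E_P(\hat f)\le\mathcal E_P(f_0)+c\big(u\,\mathcal E_P(\hat f)^\theta\big)^{1/2}+c\big(u\,\mathcal E_P(f_0)^\theta\big)^{1/2}+cu .$$

As $1/(2-\theta)=\kappa$, Young's inequality gives $c(uE^\theta)^{1/2}\le E/3+c'u^\kappa$ for $E\ge0$. Therefore $\mathcal E_P(\hat f)\le2\mathcal E_P(f_0)+c''u^\kappa$, the case $u>1$ being trivial. Integrate over $x$ and take the infimum over $f_0$. □

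*Proof (of Theorem 2).* Take three disjoint parts of $T$, each of size $\lfloor n/3\rfloor$. For $m\le n/3$ let $T_m$ consist of the first $m$ points of the first part. Let $\hat f_m$ minimize the number of errors on the second part over $\{f_{T_m,\lambda}:\lambda>0\}$. The classifier returns the $\hat f_m$ with the fewest errors on the third part.

By Lemma 1, each path is a union of at most $3^m$ segments. Conditionally on the first part, Lemma 8 gives

$$\mathbb E\,\mathcal E_P(\hat f_m)\le2\inf_{\lambda>0}\mathcal E_P(f_{T_m,\lambda})+c\Big(\frac{m+\log n}n\Big)^\kappa .$$

A second application of Lemma 8, to the at most $n/3$ functions $\hat f_m$, proves the first assertion. For the second, choose $m$ of order $n^{\kappa/(r+\kappa)}$. □

## Appendix

Here $X=[-1,1]$, and $H_2$ is the restriction to $X$ of $W^2((-3,3))$, whose squared norm is $\int(f^2+f'^2+f''^2)$. The notation is independent of Section 4.

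**Theorem 3.** *For every $r>0$ there is a $c_r>0$ such that for all sufficiently large $n$ there is a finite set $\mathcal P_n$ of distributions with $|2\eta-1|\ge1/2$ and the following properties.*

*(i) For each $P\in\mathcal P_n$, with $P^n$-probability at least $1-n^{-r}$ there is a $\lambda>0$ for which the SVM with RKHS $H_2$ has $\mathcal E_P(f_{T,\lambda})=0$.*

*(ii) Every classifier satisfies $\max_{P\in\mathcal P_n}\mathbb E_{T\sim P^n}\mathcal E_P(f_T)\ge c_r/\log n$.*

We first construct the functions that the SVM will approximate. For a cubic spline $f$, let $A_f(x)$ be the jump of $f'''$ at $x$.

**Lemma 9.** *For every $N$ there is a finite set $V\subset\mathbb R$ consisting of $2N+3$* pins*, each with a level in $Y$, of $N+1$* obstacles*, of* targets *$\mathsf a_0,\dots,\mathsf a_{N-1}$, and of one* source *$\mathsf s$, with the following property. For every $\sigma\in Y^N$ there is a natural cubic spline $f$ with knots in $V$ such that:*

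- *at each pin, $f$ equals the level of the pin;*
- *at each obstacle, $f\le-1$ and $A_f\le0$, with equality in at least one of the two;*
- *at each target, $\sigma_if(\mathsf a_i)>1$ and $A_f(\mathsf a_i)=0$;*
- *$-1<f(\mathsf s)<0$, $A_f(\mathsf s)<0$, and $|A_f(x)|\le2|A_f(\mathsf s)|$ for all $x\in V$.*

*Proof.* Given $(s_1,s_2)$, consider on $[0,4]$ the function

$$g(x)=1+s_1x+s_2x^2+b_0x^3+b_1(x-1)_+^3+b_2(x-2)_+^3$$

with $g(1)=-1$ and $g(4)=1$. It has *type* $-1$ if $b_2=0$, and *type* $1$ if $g(2)=-1$. Either requirement determines $(b_0,b_1,b_2)$ as an affine function of $(s_1,s_2)$. For $s_1=s_2=0$ we find:

- Type $-1$: $(b_0,b_1,b_2)=(-2,128/27,0)$, with $g(2)<-1$ and $g(3)<-1$.
- Type $1$: $(b_0,b_1,b_2)=(-2,14,-125/4)$, with $g(3)=111/4$, $g'(4)=-93$ and $g''(4)=-171$.

Fix a small $\zeta>0$, and put $x_0:=0$ and $x_{i+1}:=x_i+4\zeta^i$. Let $f:=1$ to the left of $x_0$. For $i=0,\dots,N$ and $x\in[0,4]$ let $f(x_i+\zeta^ix):=g_i(x)$, where $g_i$ has type $\sigma_i$ and $\sigma_N:=1$. For $g_0$ we take $s_1=s_2=0$. For $g_{i+1}$ we take $s_1=\zeta g_i'(4)$ and $s_2=\zeta^2g_i''(4)/2$, which makes $f$ twice continuously differentiable. If $\zeta$ is a sufficiently small absolute constant, induction shows that all pairs $(s_1,s_2)$ are $O(\zeta)$, uniformly in $i$ and $\sigma$.

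The pins are the points $x_0,\dots,x_{N+1}$, with level 1, and the points $x_i+\zeta^i$ for $i\le N$, with level $-1$. The obstacles are the points $x_i+2\zeta^i$ for $i\le N$, and $\mathsf a_i:=x_i+3\zeta^i$ for $i<N$. The first three properties follow by continuity from the values above.

Finally put $\mathsf s:=x_{N+1}+\zeta^N/64$. Continue $f$ so that $f''$ goes linearly to zero on $[x_{N+1},\mathsf s]$ and vanishes afterwards. Then

$$f(\mathsf s)=1-\tfrac{93}{64}-\tfrac{57}{4096}+O(\zeta)\in(-1,0).$$

In units of $\zeta^{-3N}$ and up to $O(\zeta)$, the jump of $f'''$ is $-10944$ at $\mathsf s$, is $11059.5$ at $x_{N+1}$, and has absolute value at most $187.5$ elsewhere. This gives the last property. □

*Proof (of Theorem 3).* Let $N\le n/2$. For $\sigma\in Y^N$ define a distribution on $V\times Y$ as follows. Each target $\mathsf a_i$ has mass $1/n$ and label $\sigma_i$. All pins and obstacles have the same mass $w$, and the source has mass $w/16$. A pin has its level as label with probability $3/4$. The obstacles and the source have label $-1$.

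Call $T$ *good* if $n(\mathsf s)\ge1$ and each of the following numbers exceeds $2n(\mathsf s)$: the count of each obstacle and, for each pin $x$ of level $y$, the count of $(x,-y)$ and the count of $(x,y)$ minus that of $(x,-y)$. Since $w$ is of order $1/N$, Bernstein's inequality shows that $T$ is good with probability at least $1-cNe^{-n/(cN)}$. This is at least $1-n^{-r}$ for $N:=\lfloor c'n/\log n\rfloor$ with a small $c'=c'(r)$.

For $v\in\mathbb R^V$ let $Q_0(v):=\min\{\int_{\mathbb R}\varphi''^2:\varphi_{|V}=v\}$. The minimum is attained by the natural cubic spline through $v$. Fix a good $T$, take $f$ from Lemma 9, and put $C:=|A_f(\mathsf s)|/n(\mathsf s)$. We claim that $f_{|V}$ is the unique minimizer of

$$\tfrac12Q_0(v)+C\sum_{(x,y)\in T}\ell(y,v(x)).\tag{17}$$

Integration by parts gives $\int f''\varphi''=\sum_xA_f(x)\varphi(x)$. So $f_{|V}$ is a minimizer if each $A_f(x)$ has the form of a force in (2). At the source this holds by the choice of $C$, and at the targets it is clear. At the obstacles it follows from $|A_f|\le2Cn(\mathsf s)$ and Lemma 9. At a pin, the admissible forces form an interval that contains $[-2Cn(\mathsf s),2Cn(\mathsf s)]$ in its interior, because $T$ is good.

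Any other minimizer $v$ must give equality in the subgradient inequalities for all terms of (17). For the quadratic term this means $Q_0(v-f_{|V})=0$, so $v-f_{|V}$ is affine. At the pins, where the force is an interior point, it means $v=f$. Hence $v=f_{|V}$, which proves the claim.

Now move the distribution to $tV$ for a small $t>0$, and take $\lambda:=t^3/(2nC)$. The values of $f_{T,\lambda}$ on $tV$ minimize (17) with $Q_0$ replaced by

$$Q_t(v):=t^3\min\{\|\varphi\|_{H_2}^2:\varphi(tx)=v(x)\text{ for all }x\in V\}.$$

Dropping the lower-order terms of the norm shows $Q_t\ge Q_0$. Inserting the rescaled natural spline shows $Q_t(v)\le Q_0(v)+O(t)$. Pointwise convergence of finite convex functions is locally uniform [19, Thm. 10.8], and (17) has a unique minimizer. Hence the minimizers converge to $f_{|V}$ as $t\to0$.

At every point of $V$, the value of $f$ is nonzero and has the sign of $2\eta-1$. There are only finitely many pairs $(\sigma,T)$, so one value of $t$ gives (i) for all of them. Let $\mathcal P_n$ consist of the $2^N$ distributions for this $t$.

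For (ii), draw $\sigma$ uniformly. Each target is absent from $T$ with probability $(1-1/n)^n\ge1/4$, and it is then mislabeled with probability $1/2$. The average excess risk of any classifier is therefore at least $N/(8n)\ge c_r/\log n$. □
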